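# THE SIMULATION BUDGET FOR A TWO-SIDED PLAUSIBLE LIPSCHITZ CONSTANT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Plausible inference needs an upper bound on the Lipschitz constant, yet simulation output alone bounds that constant only from below. We show that one estimator can serve on both sides, and we determine what it costs. Distance is Euclidean, systems are weighted by a known log-concave distribution, the noise is sub-Gaussian with known parameter $\sigma$, and the performance function is merely measurable. With high probability our estimator $\hat\lambda$ is at most the true constant and, unless it reaches a chosen search ceiling, the performance function is within $\varepsilon$ of a $(1+\eta)\hat\lambda$-Lipschitz function outside a set of weight $\delta$. Up to logarithmic factors, a one-shot design achieves this with $\delta^{-1}(\eta^{-2}+\sigma^2\eta^{-1}\varepsilon^{-2})$ replications. On the unit cube this budget does not depend on the dimension, and for large dimension and small tolerances it is optimal among one-shot designs, up to logarithms. The estimator gives a finite-sample screening guarantee outside the exceptional set.

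## 1 INTRODUCTION

A simulation study can usually run only a few of the systems $x\in\mathcal X\subset\mathbb R^q$ that are of interest. If expected performance $\mu(x)$ has a known Lipschitz constant $\lambda^\star$, then those runs restrict $\mu$ everywhere, and unsimulated systems can be screened out. Since $\lambda^\star$ is seldom known, Keslin, Apley, and Nelson (2024) replace it by the smallest constant compatible with the data. Their estimator is a lower confidence bound, whereas their screening guarantee requires an upper bound. As they observe, no upper confidence bound exists, because $\mu$ may be arbitrarily steep between design points.

Such steepness need not affect many systems. We therefore fix a distribution $\pi$ on $\mathcal X$ and ask for an estimator such that, with high probability,

$$\hat\lambda\le\lambda^\star\quad\text{and}\quad \pi\{|\mu-\phi|>\varepsilon\}\le\delta\ \text{ for some }(1+\eta)\hat\lambda\text{-Lipschitz }\phi. \tag{1}$$

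The second statement concerns all pairs of systems outside the exceptional set. Neighboring pairs are included, although a space-filling design in high dimension almost never contains one.

For log-concave $\pi$ and a known noise bound $\sigma$, we obtain (1), whenever $\hat\lambda$ is below a chosen search ceiling, from

$$\frac1\delta\left(\frac1{\eta^2}+\frac{\sigma^2}{\eta\,\varepsilon^2}\right) \tag{2}$$

replications at $1/(\delta\eta^2)$ design points. Here and in the next paragraph we ignore logarithmic factors, the only place where the ceiling enters. The design is *one-shot*: all points and replication counts are chosen before any output is seen.

On the cube, for large $q$ and small $\delta$, $\eta$ and $\varepsilon$, no one-shot design improves on (2). In that regime no sequential design uses fewer points or, for fixed $\eta$, a smaller order of replications. Independent uniform design points, in contrast, must be exponentially many in $q$. We do not settle whether a sequential design can remove the factor $1/\eta$ from the second term of (2).

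The method samples clusters of systems, called clouds, and compares the variance of $\mu$ within each cloud with the cloud's scale. A Lipschitz function has small variance in every cloud. The main work is a converse that loses only a factor $1+\eta$ and needs little precision in the smallest clouds, where noise is most expensive.

Section 2 reviews related work and Section 3 states the assumptions. Section 4 constructs the estimator. Section 5 proves the lower bounds, and Section 6 applies the estimator to screening.

## 2 LITERATURE REVIEW

Plausible inference with known structure is due to Plumlee and Nelson (2018) and Eckman, Plumlee, and Nelson (2022). Keslin et al. (2024) introduced the plausible Lipschitz estimator, and Keslin (2026) gives details of its consistency. Shihab, Akter, and Sharma (2026) double a trial constant whenever it is contradicted, but their certificates apply only after it exceeds $\lambda^\star$.

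Wood and Zhang (1996) treat the noiseless maximum slope asymptotically. Huang, Roberts, and Calliess (2023) find optimal rates for estimating $\lambda^\star$ under additional smoothness, with sample sizes exponential in $q$. The exceptional set in (1) is what lets us avoid both the smoothness and that cost.

Exceptional sets are standard in property testing. The noiseless Lipschitz testers of Jha and Raskhodnikova (2013) and Chakrabarty and Seshadhri (2013) use the $\ell_1$ metric on grids, where the number of queries must grow at least linearly in $q$. For arbitrary distributions on the hypercube it is exponential (Lange et al. 2023). Dimension-free tests based on local random perturbations are known for surface area (Kothari et al. 2014; Neeman 2014). Ambrosio, Bruè, and Trevisan (2018) approximate Gaussian Sobolev functions by Lipschitz functions outside small sets, with constant-factor losses. We know of no earlier determination of the budget for (1).

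We borrow several ideas. Clouds are the measures of stochastic localization (Eldan 2013; Klartag and Putterman 2023). Balancing many rough checks against a few precise ones goes back to Levin (1987). Maximum-weight matchings of violating pairs appear in Chakrabarty and Seshadhri (2013), and their continuous form is partial transport (Caffarelli and McCann 2010). Lemma 1 adapts the heat regularization of transport paths, and its entropy identity, from Baradat and Monsaingeon (2020).

## 3 PROBLEM OVERVIEW

Let $M_\lambda$ be the $\lambda$-Lipschitz functions for the Euclidean norm, and let $\lambda^\star\in[0,\infty]$ be the Lipschitz constant of $\mu$. We say that $\mu$ is *$(\varepsilon,\delta)$-close to $M_\lambda$* if $\pi\{|\mu-\phi|>\varepsilon\}\le\delta$ for some $\phi\in M_\lambda$. Throughout, $\varepsilon>0$ and $\beta,\delta,\eta\in(0,1/2]$. The letter $C$ denotes absolute constants.

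**Assumption 1** The function $\mu$ is Borel. Replications $Y(x)$ are independent given the design, and $\mathbb E e^{y(Y(x)-\mu(x))}\le e^{y^2\sigma^2/2}$ for all $x$ and $y$, where $\sigma$ is known.

**Assumption 2** The known distribution $\pi$ has a log-concave density with support $\mathcal X$. A number $\rho$ is known such that $\operatorname{Var}_\pi h\le\rho^2\,\mathbb E_\pi|\nabla h|^2$ for all Lipschitz $h$.

This Poincaré inequality holds with some finite $\rho$ for every log-concave density. For the uniform distribution on $[0,1]^q$ and for the standard normal, $\rho=1$ works in every dimension.

Let $X\sim\pi$, let $Z$ be an independent standard normal vector, and put $W=X+\sqrt\tau Z$. Write $p_\tau$ for the density of $W$. The *cloud* with center $w$ is the law of $X$ given $W=w$:

$$\pi_{w,\tau}(dx)\propto e^{-|x-w|^2/(2\tau)}\,\pi(dx).$$

On a cube it is a product of truncated normals. Every cloud satisfies the Poincaré inequality with $\tau$ in place of $\rho^2$ (Brascamp and Lieb 1976). Hence, for $h\in M_\lambda$,

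$$\operatorname{Var}_{w,\tau}h\le\lambda^2\tau,\qquad \pi_{w,\tau}\{|h-\mathbb E_{w,\tau}h|>y\lambda\sqrt\tau\}\le6e^{-y}. \tag{3}$$

The tail bound follows from the Poincaré inequality (Bakry, Gentil, and Ledoux 2014, Section 4.4), so it also holds for $\pi$ with $\rho$ in place of $\sqrt\tau$.

## 4 TWO-SIDED ESTIMATION OF THE LIPSCHITZ CONSTANT

We first test a single value $\lambda>0$ and then invert the test.

### 4.1 The Design

For a sufficiently large absolute constant $C_0$, set

$$K=\left\lceil C_0\log\frac{2+\lambda\rho/\varepsilon}{\beta\delta\eta}\right\rceil,\qquad s_j=\frac{2^j\varepsilon}{30K\lambda},\qquad t_j=4^{-j}.$$

Let $I$ be the least integer with $t_I\le\eta/3$, so that $4^I\le12/\eta$. Let $J$ be the least integer greater than $I$ with $s_J\ge\rho$. Taking $C_0$ large makes $K$ exceed any required absolute constant and ensures

$$12K2^J+1\le2^{K-1},\qquad 18K^24^I\le 2^{K-1},\qquad e^{-K/2}\le\beta\delta\eta^2/K^{11}. \tag{4}$$

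For $0\le j<J$, a *level-$j$ cloud* is obtained by drawing $\tau$ uniformly from $[s_j^2,4s_j^2]$ and then drawing its center from $p_\tau$. The level-$J$ cloud is $\pi$ itself. A *pair* $(X,X')$ consists of two independent draws from one cloud, and $\Delta=\mu(X)-\mu(X')$. Unconditionally, both points have law $\pi$.

> **Algorithm 1** One-Shot Test of a Lipschitz Constant
>
> **Require:** $\lambda,\varepsilon,\delta,\eta,\beta$.
>
> 1. For each $j\le J$, draw $\lceil K^8/(\delta\eta)\rceil$ level-$j$ clouds and one pair from each.
> 2. For each $j\le I$ and each $t\in\{t_j,2t_j,4t_j,\dots\}$ with $t\le18K^2$, draw $\lceil K^4t/(\delta t_j)\rceil$ level-$j$ clouds and $\lceil K^6/t^2\rceil$ pairs from each.
> 3. At every level-$j$ point, compute two independent sample means, each from $\max\{1,\lceil\sigma^2/(\lambda s_j)^2\rceil\}$ replications. This gives two estimates $\hat\Delta_1,\hat\Delta_2$ of $\Delta$ for every pair.
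> 4. Reject if any level-$j$ pair has $|\hat\Delta_1|>4K\lambda s_j$.
> 5. Reject if, in any cloud from line 2, the average of $\hat\Delta_1\hat\Delta_2/2$ exceeds $(1+t)\lambda^2\tau$. Otherwise accept.

Level $j$ checks variances only to relative precision $4^{-j}$. Precision $\eta$ is first required at scale about $\varepsilon/(\lambda\sqrt\eta)$. Requiring it at scale $\varepsilon/\lambda$ would multiply the noise term in (2) by $1/\eta$.

### 4.2 Two Transport Lemmas

For a bounded Borel function $f$, let $u_\tau(w)=\mathbb E_{w,\tau}f$. Differentiation gives $\nabla u_\tau(w)=\operatorname{Cov}_{w,\tau}(f(X),X)/\tau$. Cauchy–Schwarz and (3), applied to linear functions, then give

$$|\nabla u_\tau(w)|^2\le\operatorname{Var}_{w,\tau}(f)/\tau. \tag{5}$$

The first lemma explains why rough checks suffice at small scales. It joins two systems by a path that is lightly smoothed at its ends and heavily smoothed in the middle.

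**Lemma 1** Let $X_0,X_1$ be bounded random vectors, each with law at most $\pi/m$, such that $|X_1-X_0|\le D$. For $a>0$ and $0<\tau_0\le\tau_1$, and with $Z$ an independent standard normal vector, define

$$\tau(y)=\min\{\tau_1,\ \tau_0+a\min(y,1-y)\},\qquad W_y=(1-y)X_0+yX_1+\sqrt{\tau(y)}\,Z .$$

Then $F(x)=\mathbb E\,u_{\tau_0}(x+\sqrt{\tau_0}Z)$ satisfies

$$\mathbb E[F(X_1)-F(X_0)]\le D+\frac{2a}{D}\log\frac1m+\frac D2\int_0^1\mathbb E\big[|\nabla u_{\tau(y)}(W_y)|^2-1\big]\,dy .$$

*Proof.* Let $V=X_1-X_0$, let $n_y$ be the density of $W_y$, and put

$$b_y=\nabla\log(n_y/p_{\tau(y)}),\qquad H(y)=\int n_y\log(n_y/p_{\tau(y)}).$$

Both $p_\tau$ and $u_\tau p_\tau$ solve the heat equation. Writing $\nabla^2$ for the Laplacian, we therefore have

$$\partial_\tau u_\tau=\tfrac12\nabla^2u_\tau+\nabla u_\tau\cdot\nabla\log p_\tau .$$

By the definition of $W_y$,

$$\partial_yn_y=-\operatorname{div}\big(n_y\,\mathbb E[V\mid W_y=\cdot\,]\big)+\tfrac12\tau'\,\nabla^2n_y .$$

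The first two derivatives of $u_\tau$ are bounded, $\nabla\log p_\tau$ and $\nabla\log n_y$ grow at most linearly, and $n_y$ has Gaussian tails. We may thus integrate by parts. Away from the corners of $\tau(\cdot)$, with all functions evaluated at $W_y$, this gives

$$\frac d{dy}\mathbb E\,u_{\tau(y)}=\mathbb E[\nabla u_{\tau(y)}\cdot(V-\tau'b_y)],\qquad H'=\mathbb E[V\cdot b_y]-\tfrac12\tau'\,\mathbb E|b_y|^2 .$$

The second identity implies

$$\mathbb E|V-\tau'b_y|^2=\mathbb E|V|^2-2\tau'H'.$$

Now $H\ge0$, while $H(0),H(1)\le\log(1/m)$. The slope $\tau'$ takes the values $a,0,-a$ in that order. Hence

$$\int_0^1\mathbb E|V-\tau'b_y|^2\,dy\le D^2+4a\log(1/m).$$

Integrate the first identity and use $\xi\cdot\xi'\le D|\xi|^2/2+|\xi'|^2/(2D)$. ∎

The second lemma is a standard consequence of displacement convexity. For log-concave $\pi$ and $p>1$, relative entropy with respect to $\pi$ is convex along the straight-line interpolation of the optimal plan for the cost $|x-x'|^p$ between two absolutely continuous laws of bounded support (McCann 1997; Ambrosio, Gigli, and Savaré 2008, Sections 9.3–9.4).

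**Lemma 2** Let $p>1$. Let $\gamma$ be a finite measure on pairs, with bounded support, that minimizes $\int|x-x'|^p d\gamma$ given its marginals. If both marginals are at most $\pi$, then so is the image $\gamma_y$ of $\gamma$ under $(x,x')\mapsto(1-y)x+yx'$, for every $y\in[0,1]$.

*Proof.* Suppose $\gamma_y(E)=m>0$. Restrict $\gamma$ to the pairs mapped into $E$ and normalize. The resulting plan is optimal, and its marginals have relative entropy at most $\log(1/m)$. By convexity, so does its interpolant at $y$. That interpolant is concentrated on $E$, so its relative entropy is at least $\log(1/\pi(E))$. Thus $m\le\pi(E)$. ∎

### 4.3 Validity of the Test

**Theorem 1** Under Assumptions 1–2, Algorithm 1

(a) accepts with probability at least $1-\beta$ if $\mu\in M_\lambda$;

(b) rejects with probability at least $1-\beta$ if $\mu$ is not $(\varepsilon,\delta)$-close to $M_{(1+\eta)\lambda}$;

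(c) uses at most $CK^{10}/(\delta\eta^2)$ design points, and a number of replications at most $CK^{12}$ times (2).

Parts (a) and (b) remain true if the replication counts are increased.

*Proof.* Dividing the outputs, $\varepsilon$ and $\sigma$ by $\lambda$, we may take $\lambda=1$.

*Step 1: The budget.* For $t=2^it_j$, line 2 uses at most $CK^{10}16^j/(\delta2^i)$ pairs. Each level-$j$ pair takes at most $C(1+K^2\sigma^2/(4^j\varepsilon^2))$ replications. Sum over $i\ge0$ and $j\le I$, using $4^I\le12/\eta$. Line 1 uses at most $CK^9/(\delta\eta)$ pairs and also stays within the stated bounds. This proves (c).

*Step 2: What the test detects.* For a level-$j$ pair let $\Delta^\circ=\Delta\,\mathbf 1\{|\Delta|\le6Ks_j\}$, and for its cloud let $v=\frac12\mathbb E_{w,\tau}(\Delta^\circ)^2$. Define the *truncated average* by replacing $\Delta$ with $\Delta^\circ$ in line 5 while keeping the simulation errors.

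Given the cloud, its terms are i.i.d. with mean $v$. Each is a product of two sub-Gaussian variables and has sub-exponential norm at most $CK^2s_j^2$. By Bernstein's inequality, the truncated average differs from $v$ by more than $t\tau$ with probability at most $2e^{-K^2/C}$. A level-$j$ sample mean errs by more than $Ks_j$ with probability at most $2e^{-K^2/2}$. By (4) and Step 1, the event $\mathcal E$ that none of these deviations occurs has probability at least $1-\beta/2$.

If $\mu\in M_1$, then (3) gives $v\le\tau$. By (3) and (4), all pairs satisfy $|\Delta|\le2Ks_j$ with probability at least $1-\beta/2$. When this and $\mathcal E$ both occur, the test accepts. This proves (a).

For (b), suppose the test accepts with probability greater than $\beta$. We must show that $\mu$ is $(\varepsilon,\delta)$-close to $M_{1+\eta}$. On $\mathcal E$, acceptance implies that every sampled pair has $|\Delta|\le6Ks_j$. The averages then equal the truncated averages, so every cloud in line 2 has $v\le(1+2t)\tau$. Consequently,

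$$\mathbb P\{|\Delta|>6Ks_j\}\le\zeta:=\frac{\delta\eta}{K^7}\quad(j\le J),\qquad \mathbb P\{v>(1+2t)\tau\}\le\frac{\delta t_j}{K^3t}\quad(j\le I), \tag{6}$$

for the values of $t$ in line 2. Indeed, if one bound failed, the corresponding draws would all miss the event with probability at most $e^{-K}\le\beta/2$.

Put $\theta=\delta/(8K)$. We have $v/\tau\le18K^2$, and there are at most $K$ values of $t$ per level. Integrating the second bound in (6) over the intervals $[2t,4t]$ gives

$$\mathbb E(v/\tau-1-2t_j)_+\le2\delta t_j/K^2\le\theta t_j/2\qquad(j\le I). \tag{7}$$

The rest of the proof uses only (6) and (7).

*Step 3: Removing large jumps.* Let $G$ be the set of $x$ such that $\mathbb P\{|\Delta|>6Ks_j\mid X=x\}<1/4$ at every level $I\le j\le J$. Markov's inequality gives $\pi(G^c)\le4K\zeta$.

Take $x,\tilde x\in G$. Let $j$ be the first level in $[I,J]$ with $|x-\tilde x|\le s_j$, or $J$ if there is none. The laws of $X'$ given $X=x$ and given $X=\tilde x$ are within total variation distance $1/2$. For $j=J$ they are equal. For $j<J$, apply Pinsker's inequality to the laws $N(x,\tau\mathrm{Id})$ and $N(\tilde x,\tau\mathrm{Id})$ of the centers.

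Some value $\mu(x')$ is therefore within $6Ks_j$ of both $\mu(x)$ and $\mu(\tilde x)$. Since $s_j\le s_I+2|x-\tilde x|$,

$$|\mu(x)-\mu(\tilde x)|\le\min\{12Ks_J,\ 12Ks_I+24K|x-\tilde x|\}.$$

Define

$$h(x)=\min\Big\{\sup_G\mu,\ \inf_{z\in G}\big(\mu(z)+24K|x-z|\big)\Big\},$$

and let $f=\mu$ on $G$ and $f=h$ elsewhere. Then $h\in M_{24K}$ and $0\le f-h\le12Ks_I$. The values of $f$ lie in an interval of length $12Ks_J$.

Call a level-$j$ pair *bad* if one of its points lies outside $G$ or $|\Delta|>6Ks_j$. This has probability at most $9K\zeta$. Let

$$R=(f(X)-f(X'))^2\,\mathbf 1\{\text{bad}\}.$$

For $j\le I$, apply (3) to $h$. It shows that $|f(X)-f(X')|$ has fourth moment at most $CK^4s_I^4$ and exceeds $CK^2s_I$ with probability at most $12e^{-K}$. As $s_I^2\le12s_0^2/\eta$,

$$\mathbb ER\le CK^4s_I^2\,(K\zeta+e^{-K/2})\le C\delta s_0^2/K^2\le\theta s_0^2. \tag{8}$$

Form $u_\tau$ from this $f$. For $\tau\in[s_j^2,4s_j^2)$ with $j\le I$, put

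$$e(\tau)=\int(|\nabla u_\tau|^2-1-2t_j)_+\,p_\tau .$$

In each cloud, $\operatorname{Var}f\le v+\frac12\mathbb E_{w,\tau}R$. Combining (5), (7), (8) and $s_0^2/s_j^2=t_j$, we obtain

$$\frac1{3s_j^2}\int_{s_j^2}^{4s_j^2}e(\tau)\,d\tau\le\theta t_j\qquad(j\le I). \tag{9}$$

By averaging, choose $\tau_1$ at level $I$ with $e(\tau_1)\le\theta t_I$, and $\tau_0$ at level $0$ with $\mathbb E[R\mid\tau=\tau_0]\le\theta s_0^2$. Define $F$ as in Lemma 1. It is continuous, and $F(x)=\mathbb E[f(X')\mid X=x,\tau=\tau_0]$. Hence

$$|f(x)-F(x)|\le6Ks_0+\frac{\mathbb E[R\mid X=x,\tau=\tau_0]}{6Ks_0},$$

and Markov's inequality gives

$$\pi\{|f-F|>7Ks_0\}\le\theta. \tag{10}$$

*Step 4: Matching violating pairs.* Choose a closed ball $B$ with $\pi(B^c)\le\delta/4$. Choose $p>1$ so close to $1$ that $2\big||x-x'|^p-|x-x'|\big|\le Ks_0$ on $B\times B$. Set

$$g(x,x')=F(x')-F(x)-(1+\eta)|x-x'|^p-21Ks_0 .$$

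Let $\gamma$ maximize $\int g\,d\gamma$ over nonnegative measures on $B\times B$ whose marginals are at most $\pi$. A maximizer exists by weak compactness, and we may delete its part on $\{g\le0\}$. Then, $\gamma$-almost everywhere,

$$F(x')-F(x)>(1+\eta)|x-x'|+20Ks_0. \tag{11}$$

Apart from the cost term, $\int g\,d\gamma$ depends only on the marginals. Thus Lemma 2 applies to $\gamma$. We claim that $\gamma$ has mass at most $K\theta$.

Give each pair the rounded length $D=s_0\lceil|x-x'|/s_0\rceil$. By (11) and the range of $f$, we have $0<|x-x'|\le12Ks_J$. So $1\le D/s_0\le2^{K-1}$ by (4). Split the pairs into $K$ groups according to $\bar D/2<D\le\bar D$, where $\bar D/s_0$ is a power of two. If the claim fails, some group has mass $m\ge\theta$. Let $(X_0,X_1)$ follow $\gamma$ restricted to that group and normalized.

Apply Lemma 1 conditionally on $D$, with the same $a=s_0\bar D$ for every value of $D$. Let $m_D$ be the $\gamma$-mass of that value. By Jensen's inequality, $\mathbb E\log(1/m_D)\le\log(2^K/m)\le2K$. Also $2a/D\le4s_0$. Averaging over $D$ gives

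$$\mathbb E[F(X_1)-F(X_0)]\le\mathbb ED+8Ks_0+\frac{\bar D}2\int_0^1\mathbb E\big(|\nabla u_{\tau(y)}(W_y)|^2-1\big)_+dy. \tag{12}$$

By Lemma 2, the density of $W_y$ is at most $p_{\tau(y)}/\theta$. When $\tau(y)$ is at level $j$, the integrand is therefore at most $2t_j+e(\tau(y))/\theta$.

Where $\tau(y)=\tau_1$, this is at most $3t_I\le\eta$. That part contributes at most $\eta\bar D/2\le\eta\,\mathbb ED$ to (12). On the two remaining intervals, $|d\tau|=s_0\bar D\,dy$. By (9), they contribute at most

$$\frac1{s_0}\sum_{j=0}^I3s_j^2\cdot3t_j=9(I+1)s_0\le9Ks_0 .$$

The right side of (12) is thus at most

$$(1+\eta)\,\mathbb ED+17Ks_0\le(1+\eta)\,\mathbb E|X_1-X_0|+19Ks_0 .$$

This contradicts (11) and proves the claim.

*Step 5: The Lipschitz approximation.* Let $r_0,r_1\le1$ be the densities of the marginals of $\gamma$ with respect to $\pi$. Let $A_0=\{x\in B:r_0(x)<1,\ r_1(x)<1\}$. By the claim, $\pi(B\setminus A_0)\le2K\theta=\delta/4$.

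On $B\times B$, we may add to $\gamma$ the measure

$$(1-r_0(x))(1-r_1(x'))\,\mathbf 1\{g>0\}\,\pi(dx)\pi(dx')$$

without violating the marginal constraints. Maximality forces $g\le0$ almost everywhere on $A_0\times A_0$. By continuity, $g\le0$ on all of $A\times A$, where $A$ is the support of $\pi$ restricted to $A_0$. Hence

$$F(x')-F(x)\le(1+\eta)|x-x'|+22Ks_0\qquad(x,x'\in A).$$

The function $\phi(x)=\inf_{z\in A}\big(F(z)+(1+\eta)|x-z|\big)$ belongs to $M_{1+\eta}$ and is within $22Ks_0$ of $F$ on $A$. With (10), we get $|\mu-\phi|\le29Ks_0<\varepsilon$ outside a set of measure at most $\delta/4+\delta/4+\theta+4K\zeta\le\delta$. ∎

### 4.4 Inverting the Test

**Theorem 2** Under Assumptions 1–2, fix any search ceiling $\Lambda>0$ and put $L=\log\big((2+\Lambda\rho/\varepsilon)/(\beta\delta\eta)\big)$. There is a one-shot design with at most $CL^{11}/(\delta\eta^2)$ points and at most

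$$\frac{CL^{13}}\delta\left(\frac1{\eta^2}+\frac{\sigma^2}{\eta\varepsilon^2}\right)$$

replications, and an estimator $\hat\lambda$, such that with probability at least $1-\beta$ both of the following hold:

(a) $\hat\lambda\le\lambda^\star$;

(b) if $\hat\lambda<\Lambda$, then $\mu$ is $(\varepsilon,\delta)$-close to $M_{(1+\eta)\hat\lambda}$.

*Proof.* Take a geometric grid with ratio $1+\eta/3$ that starts at $\lambda_0=\varepsilon/(4\rho\log(12/\delta))$ and ends at its first value that is at least $\Lambda$. It has $N\le CL/\eta$ values, which lie in at most $CL$ dyadic intervals $(\lambda',2\lambda']$.

Test each grid value $\lambda\in(\lambda',2\lambda']$ by Algorithm 1, with $(\varepsilon,\delta,\eta,\beta)$ replaced by

$$\big(\varepsilon\lambda/(4\lambda'),\ \delta/2,\ \eta/3,\ \beta/N\big).$$

The design points depend on the tested constant and the accuracy only through their ratio. One design, with the replication counts for $\lambda'$, therefore serves the whole interval. Theorem 1(c) gives the budget. With probability at least $1-\beta$, no test errs in the sense of Theorem 1.

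Let $\hat\lambda$ be the largest rejected value, or $0$ if none is rejected. If no test errs, then (a) holds. If $0<\hat\lambda<\Lambda$, the next grid value is accepted, and (b) follows from $(1+\eta/3)^2\le1+\eta$.

If $\hat\lambda=0$, then $\mu$ is $(\varepsilon/2,\delta/2)$-close to $M_{2\lambda_0}$. By the tail bound for $\pi$, every function in $M_{2\lambda_0}$ is within $\varepsilon/2$ of its mean outside measure $\delta/2$. Again (b) follows. ∎

**Remark:** The ceiling need not exceed $\lambda^\star$, and the event $\hat\lambda\ge\Lambda$ is observable. Moreover, each of the $k$ design points has law $\pi$. If $\mu$ agrees with a member of $M_\lambda$ outside measure $\delta'$, then $\hat\lambda\le\lambda$ with probability at least $1-\beta-k\delta'$. Sufficiently rare steep regions therefore do not inflate the estimator. The constants and logarithmic powers above are large and have not been tuned for practical use.

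## 5 LIMITS OF EXPERIMENT DESIGN

Say that a procedure *certifies* $\lambda$ if it satisfies parts (a) and (b) of Theorem 1 with $\beta=0.1$. An estimator as in Theorem 2, with $\beta=0.1$ and $\Lambda>\lambda$, does so by accepting when $\hat\lambda\le\lambda$. The following bounds on worst-case cost therefore apply to estimators too.

**Theorem 3** Let $\pi$ be uniform on $[0,1]^q$ and let $Y(x)\sim N(\mu(x),\sigma^2)$. There is an absolute constant $c_0>0$ such that the following hold for $\delta,\eta\le c_0$ and every procedure that certifies $\lambda$.

(a) Even with a fully sequential design, it needs $c_0\sigma^2/(\delta\varepsilon^2)$ replications.

(b) If its design points are i.i.d. from $\pi$, it needs $\lfloor\lambda/(16\varepsilon q)\rfloor^{q/2}$ of them.

Suppose in addition that $q\ge\log(1/\delta)/(c_0\eta^2)$ and $\varepsilon/\lambda\le c_0(\delta\eta)^2$.

(c) Even with a fully sequential design and no noise, it needs $c_0/(\delta\eta^2)$ design points.

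(d) With a one-shot design, it needs $c_0\sigma^2/\big(\delta\eta\varepsilon^2\log(\lambda/\varepsilon)\big)$ replications.

*Proof.* Take $\lambda=1$, and call $\mu$ *far* if it is not $(\varepsilon,\delta)$-close to $M_{1+\eta}$. We use two observations.

First, $\mu$ is far if there is a vector $z$ such that

$$x,\ x+z\in[0,1]^q\quad\text{and}\quad|\mu(x+z)-\mu(x)|>(1+\eta)|z|+2\varepsilon \tag{13}$$

on a set of $x$ of measure greater than $2\delta$. Indeed, any $\phi\in M_{1+\eta}$ errs by more than $\varepsilon$ at $x$ or at $x+z$.

Second, suppose that one random function lies in $M_1$ with probability at least $0.9$ and another is far with probability at least $0.8$. Their acceptance probabilities differ by at least $1/2$. The two laws of the data then have total variation distance, and hence Kullback–Leibler divergence, at least $1/2$.

Divide the cube along $x_1$ into $\lfloor1/(100\delta)\rfloor$ equal slabs of width $\ell\in[100\delta,200\delta]$.

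(a) Compare $\mu=0$ with a function that equals $4\varepsilon\sin(\omega x_1)$ on one slab and vanishes elsewhere. Choose the half-period to divide $\ell$ and to be at most $\min(\varepsilon,\ell/100)$. A half-period shift satisfies (13) on more than half of the slab.

Each replication in that slab adds at most $8\varepsilon^2/\sigma^2$ to the divergence, and other replications add nothing. Under $\mu=0$, every slab must therefore receive $\sigma^2/(16\varepsilon^2)$ replications in expectation. Sum over the slabs.

(b) We may assume $m=\lfloor1/(16\varepsilon q)\rfloor\ge1$. Divide the cube into $m^q$ equal cells. On each cell let $\mu$ be an independent random sign times $\min\{2\varepsilon,\text{distance to the cell boundary}\}$. Then $\mu\in M_1$, and $|\mu|=2\varepsilon$ on at least $3/4$ of the cube.

Multiplying $\mu$ by a sufficiently rapid $\pm1$ square wave in $x_1$ makes it far, by (13). The two functions yield identically distributed data unless two design points share a cell. With $k$ points, this has probability at most $k^2/(2m^q)$. Hence $k\ge m^{q/2}$.

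For (c) and (d), let $d=\lceil C_1\eta^{-2}\log(1/\delta)\rceil$ with $C_1$ large, and write $\bar x=(x_2,\dots,x_{d+1})$. For small $c_0$ we have $d<q$, and both $\varepsilon\sqrt d/\eta$ and $\varepsilon/(\eta\ell)$ are below any required absolute constant.

(c) Put $a=\ell/8$. On slab $i$, let

$$\mu(x)=\min\{\operatorname{dist}(\xi_i\cdot\bar x,\,2a\mathbb Z),\ \text{distance from }x_1\text{ to the ends of the slab}\},$$

with independent $\xi_i\sim N(0,(1-\eta)^2\mathrm{Id}/d)$. With probability at least $0.99$, all $|\xi_i|\le1$, and then $\mu\in M_1$. In alternative $i$, replace $1-\eta$ by $1+3\eta$ for that slab alone. Then $1+2\eta\le|\xi_i|\le2$ with probability at least $0.99$.

Shift by $h=3\varepsilon/\eta$ in the direction of $\xi_i$. Condition (13) holds unless $x_1$ is within $a$ of an end, the shift leaves the cube, or $\xi_i\cdot\bar x$ crosses $a\mathbb Z$. These events occupy fractions of the slab at most $1/4$, $h\sqrt d$ and $2h/a+2h\sqrt d$. For the last bound, condition on all coordinates except the one with the largest coefficient in absolute value. So (13) holds on half of the slab, and $\mu$ is far.

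Reveal $\xi_i\cdot\bar x$ exactly at each design point in slab $i$, for every $i$. This can only help the procedure. After orthogonalization against earlier points in that slab, each point reveals at most one fresh normal coordinate. It adds at most $C\eta^2$ to the divergence from alternative $i$, and nothing for the other alternatives. Every slab therefore needs $1/(C\eta^2)$ points in expectation under the first law.

(d) Suppose there are $N$ replications. Choose a slab that receives at most $N\ell$ of them in expectation. Let $\Gamma$ be a $5\times d$ matrix with i.i.d. $N(0,1/d)$ entries, and write $\Gamma\bar x=(T,S)\in\mathbb R\times\mathbb R^4$. With probability at least $0.99$, the singular values of $\Gamma$ lie in $[1-\eta,1+\eta]$.

Set $r=C_2\varepsilon\sqrt{\log(1/\varepsilon)/\eta}$ with $C_2$ large. For small $c_0$, $r\le\ell$. Tile $\mathbb R^4$ by cubes of side $r$ with a uniform random offset. The products of these cubes with the chosen $x_1$-interval are boxes $Q$. When $(x_1,S)\in Q$, put

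$$\psi=\min\{1,\ (100/r)\operatorname{dist}((x_1,S),\partial Q)\},$$

and let $\psi=0$ outside the slab. Give each box independent standard normals $\xi_Q,\xi_Q'$. Choose $\omega$ so that $\cos(\omega T)$ has half-period $h=\varepsilon/\eta$. Compare

$$\mu_0=(1-2\eta)T+100\varepsilon\psi\,\xi_Q$$

with

$$\mu_1=(1-2\eta)T+P,\qquad P=100\varepsilon\psi\,(\xi_Q\cos\omega T+\xi_Q'\sin\omega T).$$

On the singular-value event, at most $\varepsilon^{-C}$ boxes meet the image of the cube. With conditional probability at least $0.99$, all their coefficients satisfy $|\xi_Q|\le C\sqrt{\log(1/\varepsilon)}$. As a function of $(x_1,T,S)$, $\mu_0$ then has squared Lipschitz constant at most $(1-2\eta)^2+\eta\le(1-\eta)^2$. Hence $\mu_0\in M_1$.

For each $x$ in the slab at distance at least $r/100$ from its ends, $\mathbb P\{\psi<1\}\le0.08$. The expected fraction of the slab with $|P|\le4\varepsilon$ is thus at most $0.02+0.08+0.04$. By Markov's inequality, with probability at least $0.8$ the singular-value event holds and $|P|>4\varepsilon$ on a tenth of the slab.

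On that event, choose a shift $z$ that increases $T$ by $h$, fixes $(x_1,S)$, and has $|z|\le h/(1-\eta)$. Shifting by $\pm z$ reverses the sign of $P$, and $(1+\eta)|z|\le(1-2\eta)h+5\varepsilon$. So the inequality in (13) holds for $z$ where $P<-4\varepsilon$, and for $-z$ where $P>4\varepsilon$. Either shift leaves the cube on a fraction at most $|z|\sqrt d\le0.01$ of the slab. One of them satisfies (13) on measure at least $0.04\ell>2\delta$, so $\mu_1$ is far.

Given the design, $\Gamma$ and the offset, the two output vectors are normal with the same mean. Their covariances satisfy $\Sigma_0,\Sigma_1\succeq\sigma^2\mathrm{Id}$. With $E=\Sigma_1-\Sigma_0$, the two directed divergences sum to

$$\tfrac12\operatorname{tr}(\Sigma_0^{-1}E\,\Sigma_1^{-1}E)\le\sum_{i,k}E_{ik}^2/(2\sigma^4).$$

The entry $E_{ik}$ vanishes unless replications $i$ and $k$ share a box. In that case $|E_{ik}|\le(100\varepsilon\omega)^2(T_i-T_k)^2/2$.

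Because the design is one-shot, it is independent of $\Gamma$. Given the design, $T_i-T_k$ and the four coordinates of $S_i-S_k$ are independent centered normals with a common variance $\kappa^2$. If $\kappa=0$, then $E_{ik}=0$. Otherwise, sharing a box has probability at most $(r/\kappa)^4$, while $\mathbb E(T_i-T_k)^4=3\kappa^4$. The spacing cancels, and

$$\mathbb EE_{ik}^2\le(100\varepsilon\omega r)^4\le C\big(\eta\varepsilon^2\log(1/\varepsilon)\big)^2 .$$

Apply Pinsker's inequality given the design, and then average over designs. The total variation distance is at most $CN\ell\,\eta\varepsilon^2\log(1/\varepsilon)/\sigma^2$. It must be at least $1/2$, which proves (d). ∎

In the stated regime, parts (c) and (d) match the two terms of (2).

## 6 SCREENING WITH THE ESTIMATED CONSTANT

Obtain $\hat\lambda$ from Theorem 2. Independently, draw a pool of $P$ candidate systems, each with marginal law $\pi$. A Latin hypercube sample qualifies when $\pi$ is uniform on a cube. Select $x_1,\dots,x_k$ from the pool by any sequential rule, such as the acquisition functions of Keslin et al. (2024).

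At each selected point take $n\ge2$ fresh replications, with sample mean $\bar Y_i$ and sample standard deviation $\hat\sigma_i$. The numbers $k$ and $n$ are fixed. Let $D_{1-\alpha}$ be the $1-\alpha$ quantile of a sum of $k$ independent absolute $t_{n-1}$ variables. Define

$$\Phi=\Big\{\phi\in M_{(1+\eta)\hat\lambda}:\ \sum_{i=1}^k\frac{\sqrt n\,(|\phi(x_i)-\bar Y_i|-\varepsilon)_+}{\hat\sigma_i}\le D_{1-\alpha}\Big\},$$

$$U(x)=\sup_{\phi\in\Phi}\phi(x)+\varepsilon,\qquad L(x)=\inf_{\phi\in\Phi}\phi(x)-\varepsilon .$$

Both bounds are computed by linear programs. If $\hat\lambda\ge\Lambda$ or $\Phi$ is empty, take $U=\infty$ and $L=-\infty$.

**Theorem 4** Suppose Assumptions 1–2 hold and the outputs are normal with positive variances. With probability at least $1-\alpha-\beta-P\delta$, the inequalities $L(x)\le\mu(x)\le U(x)$ hold simultaneously on a set that contains the pool and has $\pi$-measure at least $1-\delta$.

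*Proof.* Condition on the data used for $\hat\lambda$. There is nothing to prove if $\hat\lambda\ge\Lambda$. Otherwise, outside an event of probability $\beta$, Theorem 2 supplies $\phi\in M_{(1+\eta)\hat\lambda}$ for which $G=\{|\mu-\phi|\le\varepsilon\}$ has measure at least $1-\delta$. The pool lies in $G$ with probability at least $1-P\delta$.

Given the past, each $\sqrt n(\bar Y_i-\mu(x_i))/\hat\sigma_i$ has the $t_{n-1}$ distribution. These statistics are therefore independent, and their absolute values sum to at most $D_{1-\alpha}$ with probability $1-\alpha$. When all three events occur, $\phi\in\Phi$, and so $L\le\mu\le U$ on $G$. ∎

For feasibility with threshold $c$, screen out $x$ when $U(x)<c$. On the event in Theorem 4, the feasible systems that are discarded have measure at most $\delta$. For optimality, screen out $x$ when $U(x)<\max_iL(x_i)$. Outside measure $\delta$, every discarded system is then worse than a simulated one.

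Whenever $\hat\lambda\le\lambda^\star$, the set $\Phi$ is contained in the one formed with the known constant $(1+\eta)\lambda^\star$. Theorem 4 controls errors only. The number of points needed to screen out many systems may still grow rapidly with $q$.
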